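# Policy Gradient for the Finite-Horizon Linear Quadratic Regulator Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hambly, Xu and Yang proved that the policy gradient method converges linearly for the finite-horizon linear quadratic regulator (LQR) when the state covariance is bounded below along the iterates. We determine what happens when no such bound is supplied. We construct a problem with two states, one control, horizon $T$ and polynomially conditioned data, whose optimal trajectories have polynomially conditioned covariance. From an open set of initial policies of norm $O(M)$, the exact gradient flow needs time $M^{2^{\Omega(T)}}$ to halve the optimality gap. The cause is a cascade in which the flow creates feedback gains, each a fixed power of the previous one. The bound persists under sufficiently small nondegenerate noise and for sufficiently small step sizes. An upper bound that is uniform over all covariances shows that the doubly exponential order is correct.

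## 1 Introduction

The LQR is the standard test case for policy gradient methods with continuous states. For the noise-free problem over an infinite horizon, Fazel et al. [5] proved global linear convergence when the initial state has positive definite covariance. Hambly, Xu and Yang [7] treated a finite horizon $T$, where the policy has a separate gain for each time. Their analysis needs a lower bound $\underline\sigma_X$ on the state covariance at every time and along the whole optimization path. For the gradient flow, their gradient dominance inequality [7, Lemma 3.6] halves the optimality gap within time

$$\frac{\|\Sigma_{K^*}\|\log 2}{4\,\underline\sigma_X^2\,\underline\sigma_R}. \tag{1.1}$$

Here $\Sigma_{K^*}$ is the sum of the optimal state covariances and $\underline\sigma_R$ is the least eigenvalue of the control weights.

Nondegenerate noise provides such a lower bound. In many problems, including the liquidation problem that motivates [7], the noise is degenerate. One may hope that $\underline\sigma_X$ can then be replaced by the covariance of the initial state, as in [5], or by that of the optimal trajectory. One might expect to pay a factor exponential in $T$, since $T$ gains of size $M$ can multiply to $M^T$. We show that the true price is doubly exponential.

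**Our Contributions.** Theorem 3.1 gives a two-dimensional problem on which the gradient flow, started from a policy of norm $O(M)$, needs time at least

$$M^{1.04^{\lfloor T/4\rfloor-5}}$$

to halve the gap. The gains themselves reach this size, although the cost decreases throughout. We may take $M=2^{T^{O(1)}}$, so the problem and the initial policy can be written with polynomially many bits. Corollary 3.2 transfers the bound to gradient descent with small steps and small positive definite noise. Theorem 4.1 proves, for every finite-horizon LQR, an upper bound whose exponent is $3^T$ and which does not involve the covariances.

Thus (1.1) cannot be replaced by any bound that is polynomial, even of degree $2^{o(T)}$, in the initial policy and in the conditioning of the cost matrices and the optimal covariances.

### 1.1 Related Work

**Policy Gradient Methods for LQR Problems.** Chen, Hu and Zhao [2] give a general landscape analysis of finite-horizon problems that includes the nondegenerate LQR. Giegrich, Reisinger and Zhang [6] show that the continuous-time cost is not coercive, and that a natural gradient keeps the gains bounded.

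Over an infinite horizon, Watanabe and Zheng [12] show that gradient dominance can fail under singular excitation. Liu [9] shows that the flow can then reach the stability boundary in finite time, and quantifies the effect of weak excitation. That is the closest LQR result we know. It concerns a single gain and a singular initial covariance, and does not bound the convergence time. Razin et al. [10] study how the learned gain acts on unexcited states. The lower bounds of Ziemann et al. [13] are exponential in the dimension and concern the estimation of gradients, whereas our gradients are exact.

**Lower Bounds for Gradient Methods.** Gradient descent can take exponential time near saddle points [4] and on scalar deep linear networks [11]. The result closest in form to ours is that of Li et al. [8]. They show that softmax policy gradient can need $\eta^{-1}|\mathcal S|^{2^{\Omega(H)}}$ iterations with step size $\eta$, state space $\mathcal S$ and effective horizon $H$. Their delays also compound along a chain, but come from saturation of the softmax. Here the policy is linear and the dimension is two. One ingredient of our proof, that large successive gains lose squared norm at comparable rates, is an approximate form of the balancing law for deep linear networks [1, 3].

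**Organization and Notation.** Section 2 sets up the problem, Section 3 proves the lower bound, and Section 4 proves the upper bound. Three technical proofs are in the appendix. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $x\wedge y=x_1y_2-x_2y_1$ for $x,y\in\mathbb R^2$. The letters $t,\tau,i$ denote control times. The letter $s$ denotes optimization time, and a dot denotes $d/ds$.

## 2 Problem Set-up

We consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-K_tx_t,$$

$$C(K)=\mathbb E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T\Big].$$

The noises $w_t$ are IID, centered, independent of $x_0$, and have covariance $W$. We assume $Q_t\succeq0$ and $R_t\succ0$. Put $\Sigma_t=\mathbb E[x_tx_t^\top]$, and let $K^*$ be the optimal policy given by the Riccati equation.

The gradient flow is $\dot K=-\nabla C(K)$ with $K(0)=K^0$. Writing $\gamma=|\nabla C|$, we have $\dot C=-\gamma^2$, and hence

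$$\int_0^s\gamma^2\le C(K^0)-C(K^*),\qquad |K(s)-K^0|^2\le s\,\big(C(K^0)-C(K^*)\big). \tag{2.1}$$

In particular the flow exists for all $s\ge0$. The *halving time* $S(K^0)$ is the first time at which $C(K(s))-C(K^*)$ is at most half its initial value.

### 2.1 Example: The Double Integrator

Let the state $x=(q,p)^\top$ consist of a position and a velocity. Set

$$A_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad \Sigma_0=\begin{pmatrix}T^2/4+1&-T/2\\-T/2&1\end{pmatrix},\qquad W=0 .$$

**Lemma 2.1 (The Instance).** *For $T\ge48$ there are $A$, $Q_t$, $R_t$ with*

$$\|A\|\le2,\qquad \tfrac14\le R_t\le\tfrac12,\qquad \tfrac13(8T)^{-6}I\preceq Q_t\preceq I,$$

*such that the optimal gain is a row vector $K^*$ independent of $t$, with $A-BK^*=A_0$ and*

$$C(K)-C(K^*)=\tfrac12\sum_{t=0}^{T-1}\mathbb E\big[((K_t-K^*)x_t)^2\big].$$

The proof is in Appendix A.1. Under the optimal policy, $\Sigma_t$ has determinant $1$ and trace at most $T^2$. Hence $T^{-2}I\preceq\Sigma_t\preceq T^2I$ for all $t$.

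In the proofs of Section 3 we subtract $K^*$ from every gain and $C(K^*)$ from the cost. We also identify linear functions of $x_0$ with vectors in $\mathbb R^2$, so that the $L^2$ inner product becomes the Euclidean one. With $K_\tau=(a_\tau,b_\tau)$, the problem becomes

$$u_\tau=-a_\tau q_\tau-b_\tau p_\tau,\qquad p_{\tau+1}=p_\tau+u_\tau,\qquad q_{\tau+1}=q_\tau+p_{\tau+1},\qquad C=\tfrac12\sum_{\tau=0}^{T-1}|u_\tau|^2, \tag{2.2}$$

where $q_\tau,p_\tau,u_\tau\in\mathbb R^2$, $q_0=(-T/2,1)$ and $p_0=(1,0)$. Each coordinate in an orthonormal basis of $\mathbb R^2$ is a scalar solution of (2.2). The area $\Delta_\tau=q_\tau\wedge p_\tau$ satisfies $\Delta_{\tau+1}=(1-b_\tau)\Delta_\tau$.

## 3 A Doubly Exponential Lower Bound

**Theorem 3.1 (Doubly Exponential Halving Time).** *There is an absolute constant $c_0$ with the following property. Let $T\ge48$, $n=\lfloor T/4\rfloor-5$ and $M\ge2^{T^{c_0}}$. For the instance of Lemma 2.1 there is a nonempty open set of initial policies, with*

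$$|K^0|\le2M,\qquad \frac1{5T}<C(K^0)-C(K^*)<\frac1{2T},$$

*from which*

$$S(K^0)>M^{1.04^n}\qquad\text{and}\qquad \sup_{s<S(K^0)}|K(s)|>M^{1.04^n}.$$

**Corollary 3.2 (Noise and Discrete Steps).** *For each such $K^0$ there are $\omega_0,\eta_0>0$ with the following property. If $W=\omega I$ with $0\le\omega\le\omega_0$, and $0<\eta\le\eta_0$, then the iteration $K^{j+1}=K^j-\eta\nabla C(K^j)$ needs more than $\eta^{-1}M^{1.04^n}$ steps to halve the gap.*

For $\omega>0$ this problem satisfies Assumptions 2.1 and 3.1 of [7].

The proof relies on the following mechanism. A large gain $K_{t+1}$ acts as a constraint: it forces the position to vanish at a real time $\nu$, determined by the direction of the gain. Meeting the constraint costs $\Phi(\nu)$, which is increasing, so the flow slowly lowers $\nu$. While $\nu\in(t,t+1)$, the last control before time $\nu$ must use the gain $a_t\approx1/(\nu-t)$. This gain blows up as $\nu$ approaches $t$.

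The constraint eventually gives way, but only after $a_t$ has become a power greater than one of $a_{t+1}$. The gain $K_t$ stays large and takes over as the constraint. The process then repeats one step earlier.

**Conventions.** A *constant* depends only on $T$ and lies between $2^{-T^{O(1)}}$ and $2^{T^{O(1)}}$. The symbols $O$, $\lesssim$ and $\asymp$ hide constants. We fix, in this order, a large constant $L$, a small constant $\kappa$, and a constant $\epsilon$ small compared with $\kappa$. We then take $M$ larger than a constant. Hidden constants may depend on $L$, but never on $\kappa,\epsilon,M$. Each constant arises from a bounded number of nested sums, products and quotients of polynomially many terms. The same constants serve in every stage of the cascade.

### 3.1 Reference Paths and the Cost-to-Go

For real $\nu$ define

$$\ell_\tau(\nu)=q_\tau+(\nu-\tau)p_\tau=\ell_0(\nu)+\sum_{i<\tau}(\nu-i)u_i,\qquad \bar q(\nu)=\ell_0(\nu)+\sum_i(\nu-i)_+u_i .$$

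Thus $\bar q$ is the linearly interpolated position, and $\bar q=\ell_\tau$ on $[\tau-1,\tau]$. The cheapest controls with $\bar q(\nu)=0$, and their cost, are

$$u_i^\nu=-(\nu-i)_+\mu,\qquad \Phi(\nu)=\frac{(\nu-T/2)^2+1}{2\Gamma(\nu)},\qquad\text{where}\quad \mu=\frac{\ell_0(\nu)}{\Gamma(\nu)},\quad \Gamma(\nu)=\sum_{i\ge0}(\nu-i)_+^2 .$$

Expanding the square gives, for every policy,

$$C=\Phi(\nu)+\tfrac12|u-u^\nu|^2-\langle\mu,\bar q(\nu)\rangle. \tag{3.1}$$

**Lemma 3.3 (Reference Paths).** *On $[3T/4,T]$ we have $\Phi'\asymp1$ and $0.21/T\le\Phi\le0.38/T$, and $\nu\mapsto u^\nu$ is $O(1)$-Lipschitz. Put $v=p_0-\frac12\Gamma'(\nu)\mu$. Then*

$$\langle\mu,v\rangle=\Phi'(\nu),\qquad |\mu\wedge v|=1/\Gamma(\nu),\qquad |\mu|\asymp|v|\asymp1 .$$

*Along $u^\nu$ we have $q_\tau=(\tau-\nu)v$ and $p_\tau=v$ for $\tau\ge\nu$, and $|\Delta_\tau|=\sum_{i\ge\tau}(\nu-i)_+^2/\Gamma(\nu)$ for all $\tau$.*

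*Proof.* Direct summation gives $\Gamma'\le(\nu+\frac12)^2$ and $\nu^3/3\le\Gamma\le(\nu+\frac12)^3/3$. Since $12\le\nu-T/2\le\nu/2$,

$$\frac{\Phi'}{\Phi}=\frac{2(\nu-T/2)}{(\nu-T/2)^2+1}-\frac{\Gamma'}{\Gamma}\ge\frac{3.9}\nu-\frac{3.1}\nu .$$

The bounds on $\Phi$ follow by evaluating at the endpoints. Along $u^\nu$, we have $\ell_\tau(\nu)=\mu\sum_{i\ge\tau}(\nu-i)_+^2$, and $p_\tau-p_0$ is a multiple of $\mu$. The remaining claims follow from $\Delta_\tau=\ell_\tau(\nu)\wedge p_\tau$, from $|\mu\wedge p_0|=1/\Gamma$, and by differentiating $\Phi$. ∎

Let $J_\tau$ be the cost from time $\tau$ onward, viewed as a quadratic form in $(q_\tau,p_\tau)$. Let $\mathbf w_\tau\in\mathbb R^{T-\tau}$ be the scalar control sequence generated from the state $(1,0)$ at time $\tau$. Put $P_\tau=|\mathbf w_\tau|^2\ge a_\tau^2$. When $P_\tau>0$, completing the square gives

$$J_\tau=\tfrac12P_\tau|\ell_\tau(\nu_\tau^*)|^2+\tfrac12\pi_\tau|p_\tau|^2, \tag{3.2}$$

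where $\nu_\tau^*$ and $\pi_\tau\ge0$ are smooth functions of $K_\tau,\dots,K_{T-1}$.

Put $\lambda_\tau=\partial_qJ_\tau$ and $g_\tau=u_\tau+\partial_qJ_{\tau+1}+\partial_pJ_{\tau+1}$. The chain rule gives

$$\nabla_\tau C=-\big(\langle g_\tau,q_\tau\rangle,\langle g_\tau,p_\tau\rangle\big),\qquad \lambda_\tau=\lambda_{\tau+1}-a_\tau g_\tau,\qquad u_\tau=g_\tau+\sum_{i>\tau}\big((i-\tau)a_i+b_i\big)g_i . \tag{3.3}$$

For the last identity, note that an open-loop unit change in $u_\tau$ moves the state at time $i>\tau$ by $(i-\tau,1)$.

Fix an integer $t$ with $3T/4+1\le t\le T-5$. We call the indices $\tau<t$ the *head* and the indices $\tau>t$ the *tail*. A policy is *$t$-regular* if $|u-u^\nu|\le2\epsilon$ for some $\nu$ with $|\nu-t|\le3/4$. Derivatives $\partial/\partial u_\tau$ in the head are taken with the other head controls and the gains $K_t,\dots,K_{T-1}$ held fixed. As a function of the head controls, $C$ is a $1$-strongly convex quadratic.

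**Lemma 3.4 (Regular Policies).** *Suppose $|u-u^\nu|\le2\zeta$, with $\zeta\le\epsilon$ and $|\nu-t|\le3/4$. Then all states are within $O(\zeta)$ of the reference states. The Jacobian $\mathsf J$ of the head controls with respect to the head gains satisfies $\|\mathsf J\|+\|\mathsf J^{-1}\|\lesssim1$. Moreover $\lambda_t=\mu+O(\zeta+\gamma)$.*

*Proof.* The states are affine functions of the controls. By Lemma 3.3, $|\Delta_\tau|\asymp1$ for $\tau<t$, so the head gains are $O(1)$. The matrix $\mathsf J$ is block triangular with diagonal blocks $-[q_\tau\ \,p_\tau]$, which gives the bounds on $\mathsf J$. Therefore

$$\partial C/\partial u_\tau=u_\tau+(t-\tau)\lambda_t+\partial_pJ_t=O(\gamma)\qquad(\tau<t).$$

Subtracting the equations for $\tau=t-1$ and $\tau=t-2$ gives $\lambda_t=u_{t-1}-u_{t-2}+O(\gamma)$. Finally, $u^\nu_{t-1}-u^\nu_{t-2}=\mu$. ∎

### 3.2 Analysis of the Tail

Define

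$$G_\tau=\prod_{i\ge\tau}(1+|K_i|),\qquad m_\tau=1+\max_{i\ge\tau}|K_i|,\qquad Z_\tau=\frac{P_\tau\Delta_\tau^2}{2|p_\tau|^2},$$

with $G_T=m_T=1$. The quantity $Z_\tau$ is the part of $J_\tau$ incurred by the coordinate orthogonal to $p_\tau$. It controls the rate at which large gains decay.

The gains are *ordered from $\tau$* if, for some $j\ge\tau$, we have $|K_i|\ge L$ for $\tau\le i\le j$ and $|K_i|\le2L$ for $i>j$.

**Lemma 3.5 (Tail Estimates).** *Let the policy be $t$-regular, let $\tau>t$, and let the gains be ordered from $\tau$. Then:*

1. *$P_\tau\asymp G_\tau^2$, and $Z_i\lesssim Z_\tau$ for $i\ge\tau$. If the gains are also ordered from $\tau+1$, then $Z_\tau\lesssim Z_{\tau+1}$.*
2. *$|\langle\lambda_\tau,p_\tau\rangle|\lesssim m_\tau\gamma+Z_\tau$ and $J_\tau\lesssim m_{\tau+1}^2\gamma^2+Z_\tau$.*
3. *There is a constant $\Lambda_0$, independent of $L$, such that along the flow*
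$$-7Z_\tau-\Lambda_0m_{\tau+1}\gamma^2\le\tfrac{d}{ds}|K_\tau|^2\le-Z_\tau+\Lambda_0m_{\tau+1}\gamma^2 .$$
4. *$|\nabla\pi_\tau|\lesssim\sqrt{\pi_\tau}$.*

The proof is in Appendix A.2.

The flow will pass through stages $t=T-5,T-6,\dots$. Stage $t$ occupies an interval $[s_t,s_{t-1}]$, with $s_{T-5}=0$. The index $\tau$ enters the tail at time $\bar s_\tau$, where $\bar s_\tau=s_{\tau-1}$ for $\tau\le T-4$ and $\bar s_\tau=0$ otherwise. The flow is *admissible* up to a time in stage $t$ if the following three conditions hold:

- $C(K^0)\le1$;
- the policy has been $t'$-regular during each stage $t'$ so far;
- $m_{\tau+1}\le\epsilon|K_\tau|$ at time $\bar s_\tau$, for every $\tau>t$.

**Lemma 3.6 (Persistence of Order).** *Suppose the flow is admissible up to time $s$ in stage $t$, and $|K_{t+1}|\ge L$ on $[s_t,s]$. Then, on that interval, the gains are ordered from $t+1$ and $m_{t+2}\le3|K_{t+1}|$. For $s_t\le s'\le s$ and $i>t$,*

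$$|K_i(s)|\le|K_i(s')|+2L .$$

*If also $\int_{s'}^sZ_{t+1}\lesssim1$, then $|K_i(s)|\ge|K_i(s')|-O(1)$ for all $i>t$, and so $G_{t+1}(s)\gtrsim G_{t+1}(s')$.*

The proof is in Appendix A.3. We can now state the induction hypothesis.

**Definition 3.7.** Stage $t$ *starts with size $M$* if the flow is admissible up to $s_t$ and, at that time,

$$a_{t+1}=M,\qquad b_{t+1}=-M/2,\qquad C\le\Phi(t+\tfrac12)+\epsilon^2,\qquad G_{t+1}\ge M^{2.99},\qquad m_{t+2}\le M^{0.96}.$$

These conditions imply $t$-regularity. Indeed, $u_{t+1}=-M\ell_{t+1}(t+\frac12)$ gives $\bar q(t+\frac12)=O(1/M)$, and (3.1) applies.

### 3.3 Growth of a New Gain

Assume that stage $t$ starts with size $M$. Write

$$a=a_t,\qquad b=b_t,\qquad c=1-b,\qquad q=q_t,\qquad p=p_t,\qquad p'=p_{t+1}=-aq+cp,\qquad g=g_t .$$

Drop the index $t+1$ from $P,\pi,Z,G$, and put

$$\delta=\nu^*_{t+1}-t,\qquad r=q+\delta p',\qquad U=\tfrac12P|r|^2,\qquad \rho=\sqrt{a^2+c^2}.$$

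Then $J_{t+1}=U+\frac12\pi|p'|^2$ and $Z\le U$. By (3.2) and (3.3),

$$g=u_t+\delta Pr+\pi p',\qquad ag=Pr-\lambda_t. \tag{3.4}$$

Suppose the hypotheses of Lemma 3.6 hold, and let $\nu$ be as in the definition of regularity. Then $m_{t+1}\lesssim M$ and $J_{t+1}\lesssim\epsilon^2$. Also $|p'|\asymp1$, so $|\delta|\lesssim1$ and $\pi\lesssim J_{t+1}$. Lemmas 3.3, 3.4 and 3.5(2) give

$$-a\langle g,p'\rangle=\Phi'(\nu)+O(\epsilon+M\gamma). \tag{3.5}$$

By (3.3), $\rho\dot\rho=-\langle g,p'\rangle$. Hence, whenever $a\ge1$ and $|c|\le a$, there is a constant $\theta_1>0$ such that

$$\theta_1-O(M^2\gamma^2)\le\tfrac d{ds}\rho^3\lesssim1+M^2\gamma^2. \tag{3.6}$$

Since $\int\gamma^2\le1$, the quantity $\rho^3$ grows linearly in time, up to a total error $O(M^2)$.

For the rest of this subsection set

$$\nu=t+1+b_{t+1}/a_{t+1},\qquad E=C-\Phi(\nu),\qquad F=C-U,$$

$$y=u_t+\pi p',\qquad \xi=u_{t-2}-u_{t-1}-ay .$$

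The vector $\xi$ measures how far the head is from minimizing $F$. For $M^{-1/3}\le\zeta\le\epsilon$, consider the following conditions at time $s$.

- **(V1)** $|u-u^\nu|\le2\zeta$ and $|\nu-t|\le3/4$.
- **(V2)** $|\xi|\le\zeta/\kappa$ and $a^2U\le\zeta$.
- **(V3)** $1\le a\le M^{1.05}$, $|K_{t+1}|\ge M/2$, and $\int_{s_t}^sZ\le1$.

**Lemma 3.8 (Estimates During Growth).** *Suppose (V1)–(V3) have held since $s_t$, with $\zeta$ allowed to depend on time. Then $G\gtrsim M^{2.99}$, and:*

1. *$|y|\lesssim1/a$, $|c|\lesssim M^{-0.8}$, and $\nu=t+1/a+O(M^{-0.8})$.*
2. *$E=\frac12|u-u^\nu|^2+O(M^{-0.8})$.*
3. *For $\tau<t$, we have $|\partial U/\partial u_\tau|\lesssim a^2U$ and $\partial F/\partial u_\tau=(t-\tau)\xi+O(|u-u^\nu|+M^{-0.8})$.*
4. *$U\lesssim a^2M^{-5.98}\big(1+(M+a)^2\gamma^2\big)$.*
5. *If $\gamma\lesssim1/M$, then $a^2U\lesssim1/M$ and $E\lesssim M^{1.92}\gamma^2+M^{-0.8}$.*

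*Proof.* Lemmas 3.5 and 3.6 give $G\gtrsim M^{2.99}$, $P\gtrsim M^{5.98}$, $|a_{t+1}|\asymp M$ and $m_{t+2}\lesssim M^{0.96}$.

(1) By (V1), $\xi=-\mu-ay+O(\zeta)$. So (V2) gives $ay=-\mu+O(\epsilon/\kappa)$. Since $a\Delta_t=p'\wedge u_t=p'\wedge y$, Lemma 3.3 yields

$$|\Delta_t|\asymp a^{-2}.$$

Now $r=(1-a\delta)q+\delta cp$. Thus $r\wedge p=(1-a\delta)\Delta_t$ and $r\wedge p'=c\Delta_t$, and so

$$|c|+|1-a\delta|\lesssim a^2|r|\lesssim M^{2.1-2.99}. \tag{3.7}$$

Finally, $\ell_{t+1}(\nu)=-u_{t+1}/a_{t+1}=O(1/M)$ and $\ell_{t+1}(\nu)-r=(\nu-t-\delta)p'$. Hence $\nu=t+\delta+O(1/M)$.

(2) We have $\bar q(\nu)=\ell_{t+1}(\nu)+O((t-\nu)_+)=O(M^{-0.8})$. Apply (3.1).

(3) By (3.7), $|\partial U/\partial u_\tau|\lesssim P|r|\,(|1-a\delta|+|c|)\lesssim a^2U$. Next,

$$F=\tfrac12\sum_{\tau<t}|u_\tau|^2+\tfrac12|p'-p|^2+\tfrac12\pi|p'|^2,\qquad\text{so}\qquad \frac{\partial F}{\partial u_\tau}=u_\tau-u_t+\big(c-(t-\tau)a\big)y .$$

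Now use $u^\nu_\tau-u^\nu_t=-(t-\tau)\mu+O((t-\nu)_+)$ and $\xi=-\mu-ay+O(|u-u^\nu|)$.

(4) We have $|\langle g,p\rangle|\le\gamma$, and $|\langle g,p'\rangle|\lesssim(1+M\gamma)/a$ by (3.5). Also $|p\wedge p'|=a|\Delta_t|\asymp1/a$. Hence $|g|\lesssim1+(M+a)\gamma$. By (3.4), $P|r|\lesssim a(1+(M+a)\gamma)$, which gives the claim.

(5) Part (4) gives $a^2U\lesssim M^{4.3-5.98}$. Lemma 3.5(2) then gives $J_{t+1}\lesssim M^{1.92}\gamma^2+1/M$.

The function $F$ is $1$-strongly convex in the head controls, with gradient $O(\gamma+a^2U)$. Put $\nu'=t+1/a$. At the head controls $u^{\nu'}_{<t}$ we have $-aq=v(\nu')$, so $F$ takes the value $\Phi(\nu')+O(|c|+\pi)$ there. Therefore

$$C=F+U\le\Phi(\nu')+O\big(\gamma^2+(a^2U)^2+|c|+J_{t+1}\big).$$

Part (1) completes the proof. ∎

**Proposition 3.9 (Growth).** *There is a finite time $s^+$ at which*

$$a=M^{1.05},\qquad |c|\le1,\qquad |u-u^t|\lesssim M^{-1/3},\qquad G\gtrsim M^{2.99},\qquad C\le\Phi(t)+O(M^{-3/4}).$$

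*On $[s_t,s^+]$ the policy is $t$-regular and $|K_{t+1}|\ge M/2$.*

*Proof.* We propagate (V1)–(V3) in two passes:

- The first pass uses $\zeta=\epsilon$ and runs until $a=M^{0.9}$.
- The second pass uses $\zeta=M^{-1/3}$. It starts at a suitable time within the first pass and runs until $a=M^{1.05}$.

We shall check that each pass starts with

$$E\le\zeta^2,\qquad |\xi|\le\zeta/(2\kappa),\qquad a^2U\le\zeta/2, \tag{3.8}$$

and that the second also starts with

$$C\le\Phi(t)+O(M^{-3/4}). \tag{3.9}$$

Granting this, we show that while (V1)–(V3) hold, they hold strictly, apart from the upper bound on $a$.

*Step 1: Condition (V1).* Since $|\nabla\nu|\lesssim1/M$,

$$\dot E\le-\gamma^2+O(\gamma/M). \tag{3.10}$$

So $\dot E\ge0$ forces $\gamma\lesssim1/M$, and then $E\lesssim M^{-0.08}$ by Lemma 3.8(5). Thus $E\le\epsilon^2$ throughout the first pass.

In the second pass, (3.9) persists because $C$ decreases. Together with $\nu\ge t-O(M^{-0.8})$, this gives $E\lesssim M^{-3/4}$, so $E\le\zeta^2$.

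In both passes, Lemma 3.8(2) gives $|u-u^\nu|<2\zeta$. It also gives $\Phi(\nu)\le\Phi(t+\frac12)+2\epsilon^2$, so $\nu\le t+0.6$. By Lemma 3.8(1), $a>1$.

*Step 2: Condition (V3).* By (3.6), the time elapsed since $s_t$ is $O(M^{3.15})$. Lemma 3.8(4) gives

$$\int Z\le\int U\lesssim M^{2.1-5.98}\big(M^{3.15}+M^{2.1}\big),$$

which is less than $1$ for large $M$. By Lemma 3.6, $|K_{t+1}|\ge M-O(1)$.

*Step 3: The bound on $U$.* The gradient of $F$ has three parts:

- in the head gains it is $O(\zeta/\kappa)$, by Lemmas 3.4 and 3.8(3);
- in $K_t$ it is $O(|y|)=O(1/a)$;
- in the tail gains it is $O(\sqrt\pi)=O(\zeta)$, by Lemma 3.5(4).

Since $U=C-F$,

$$\frac d{ds}\Big(U-\frac{\zeta}{2a^2}\Big)\le-\gamma^2+O\big((\zeta/\kappa+1/a)\gamma\big).$$

If the left side is nonnegative, then $\gamma\lesssim\zeta/\kappa+1/a$. Lemma 3.8(4) then gives

$$a^2U\lesssim a^4M^{-5.98}\big(1+(M+a)^2(\zeta^2/\kappa^2+a^{-2})\big).$$

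The right side is $O(M^{-0.38})$ in the first pass and $O(M^{0.32}\zeta^2/\kappa^2)$ in the second. Both are smaller than $\zeta/2$. Hence $a^2U\le\zeta/2$ throughout.

*Step 4: The bound on $\xi$.* The derivatives of $a,c,\pi$ and of the head controls are all $O(\gamma)$. Differentiating $y=(1+\pi)(-aq+cp)-p$ gives

$$\dot\xi=(1+\pi)a^2\dot q+O(a\gamma).$$

Let $\mathsf e$ be the $2t\times2$ matrix with blocks $(t-\tau)I$, for $\tau<t$. Then $\dot q=\mathsf e^\top\dot u_{<t}$ and $\dot u_{<t}=-\mathsf J\mathsf J^\top\,\partial C/\partial u_{<t}$. By Lemma 3.8(3) and (V2),

$$\dot q=-\mathsf e^\top\mathsf J\mathsf J^\top\mathsf e\,\xi+O(\zeta).$$

The matrix $\mathsf e^\top\mathsf J\mathsf J^\top\mathsf e$ is bounded below by a constant. So for small $\kappa$, whenever $|\xi|\ge\zeta/(2\kappa)$,

$$\tfrac d{ds}|\xi|\le-2\theta_2a^2\zeta/\kappa+O(a\gamma)\le-\theta_2\zeta/\kappa+O(\kappa\gamma^2/\zeta)$$

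for a constant $\theta_2>0$.

By (3.10), $\gamma^2\le-2\dot E+O(M^{-2})$, and the negative term above absorbs the contribution of $O(M^{-2})$. Since $|E|\lesssim\zeta^2$, an excursion above $\zeta/(2\kappa)$ raises $|\xi|$ by only $O(\kappa\zeta)$. Hence $|\xi|<\zeta/\kappa$.

By continuity and the time bound in Step 2, each pass reaches its target value of $a$ in finite time.

*Step 5: Starting the passes.* At $s_t$ we have $\nu=t+\frac12$ and $|\Delta_t|\asymp1$. The reference path satisfies $u_t=-2q_t-p_t$, so $(a,b)=(2,1)+O(\epsilon)$. Also $y=-\mu/2+O(\epsilon)$. Thus $\xi=O(\epsilon)$ and $a^2U=O(\epsilon^2)$, which gives (3.8) for the first pass.

In the first pass, consider the final passage of $a$ from $M^{0.9}/2$ to $M^{0.9}$. By (3.6), it takes time $\gtrsim M^{2.7}$. So at some time during it, $\gamma^2\lesssim M^{-2.7}$. At that time, Lemma 3.8 gives

$$E\lesssim M^{-3/4},\qquad a^2U\lesssim M^{-1},\qquad \nu=t+O(M^{-0.8}),\qquad |u-u^\nu|\lesssim M^{-3/8}.$$

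Since $\partial F/\partial u_{t-1}=O(\gamma+a^2U)$, Lemma 3.8(3) gives $|\xi|\lesssim M^{-3/8}$. These bounds imply (3.8) and (3.9) with $\zeta=M^{-1/3}$. We start the second pass there and let $s^+$ be its end. ∎

### 3.4 Rotation of the New Gain

After $s^+$, the gain $K_t$ is much larger than the tail gains. We redefine

$$\nu=t+b/a,\qquad E=C-\Phi(\nu),$$

so that $u_t=-a\,\ell_t(\nu)$. The old gains may now decay substantially. The main point is that their product stays $\gtrsim a^2$.

**Proposition 3.10 (Rotation).** *The flow reaches $\nu=t-\frac12$ at a finite time $s_{t-1}$ and is $t$-regular until then. At that time, stage $t-1$ starts with a size greater than $M^{1.04}$.*

*Proof.* By Proposition 3.9, the following conditions hold strictly at $s^+$, and $E\lesssim M^{-3/4}$ there:

$$|u-u^\nu|\le2\epsilon,\qquad t-\tfrac12\le\nu\le t+\epsilon,\qquad a\ge M^{1.05}/2,\qquad |K_{t+1}|\ge L. \tag{3.11}$$

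We show that the only one that can become an equality is $\nu\ge t-\frac12$. While (3.11) holds, $J_t\lesssim\epsilon^2$ and $p=v+O(\epsilon)$, so $\pi_t\lesssim\epsilon^2$.

*Step 1: The bounds on $a$ and $\nu$.* Since $|c|\le1+a/2$, we have $\rho\le1.2a$. By (3.6), $\rho^3\ge M^{3.15}-O(M^2)$. Hence $a\ge0.8M^{1.05}$.

Next, $\bar q(\nu)=\ell_t(\nu)+(\nu-t)_+u_t=O(1/a+\epsilon(\nu-t)_+)$. Combine this with (3.1), with $C\le\Phi(t)+O(M^{-3/4})$, and with $\Phi'\gtrsim1$. We obtain

$$(\nu-t)_+\lesssim M^{-3/4},\qquad E=\tfrac12|u-u^\nu|^2+O(M^{-3/4}). \tag{3.12}$$

*Step 2: The orthogonal coordinate.* Let $\parallel$ and $\perp$ denote the coordinates along $p'$ and orthogonal to it. Then $u_t^\perp=-p^\perp$ and $Z=\frac12P(r^\perp)^2$. Evaluate the cost of the $\perp$ coordinate from time $t$ onward, once directly and once by (3.2):

$$\tfrac12(p^\perp)^2+Z=\frac{(\lambda_t^\perp)^2}{2P_t}+\tfrac12\pi_t(p^\perp)^2 .$$

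Since $P_t\ge a^2$ and $\pi_t\le\frac12$, Lemma 3.4 gives

$$(p^\perp)^2+Z\lesssim(1+\gamma^2)/a^2. \tag{3.13}$$

*Step 3: Regularity.* Now $|\nabla\nu|\lesssim1/a$, so $\dot E\ge0$ forces $\gamma\lesssim1/a$. Consider such a time.

Lemma 3.5(2) and (3.13) give $J_{t+1}\lesssim M^2/a^2$ and $|Pr^\parallel|\lesssim M/a$. By (3.5), $|g^\parallel|\lesssim1/a$. Then (3.4) gives $|u_t^\parallel|\lesssim M/a$, and (3.13) bounds $u_t^\perp$. Hence

$$\pi_t\lesssim J_t\lesssim M^2/a^2\lesssim M^{-0.1}.$$

Both $\ell_t(\nu)$ and $\ell_t(\nu_t^*)$ are $O(1/a)$, so $\nu_t^*=\nu+O(1/a)$. Take the head controls $u^\nu_{<t}$. By (3.12), changing $u_0$ by $O(M^{-3/4})$ makes $\ell_t(\nu_t^*)=0$. By (3.2), the resulting cost is at most $\Phi(\nu)+O(M^{-3/4}+\pi_t)$.

By strong convexity in the head controls, the actual cost exceeds this by at most $O(\gamma^2)$. Thus $E\lesssim M^{-0.1}$ whenever $\dot E\ge0$. It follows that $E\le\epsilon^2$ throughout, and (3.12) gives $|u-u^\nu|<2\epsilon$.

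*Step 4: Slow motion requires a large tail.* Call a time *slow* if $\gamma\le\theta_3/a$, where $\theta_3$ is a small constant.

At a slow time, (3.5) gives $|g^\parallel p^\parallel|\gtrsim1/a$, whereas $|\langle g,p\rangle|\le\gamma$. For small $\theta_3$ this forces $|g^\perp p^\perp|\gtrsim1/a$. By (3.13), $|g^\perp|\gtrsim1$. By (3.4), $P|r^\perp|\gtrsim a$. Using (3.13) again,

$$G^2\asymp P=\frac{(Pr^\perp)^2}{2Z}\gtrsim a^4 .$$

So $G\gtrsim a^2$ at slow times. The same bound holds at $s^+$.

*Step 5: The tail survives the other times.* Given $s$, let $s^*$ be the last slow time in $[s^+,s]$, or $s^+$ if there is none. On $(s^*,s]$ we have $a^{-2}\lesssim\gamma^2$. So (3.13) and (3.6) give $Z\lesssim\gamma^2$ and $|\dot\rho|\lesssim\gamma^2$ there. Hence $\int_{s^*}^sZ\lesssim1$ and $a(s)\asymp a(s^*)$. By Lemma 3.6,

$$G(s)\gtrsim G(s^*)\gtrsim a(s^*)^2\gtrsim a(s)^2. \tag{3.14}$$

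Since $m_{t+2}\le3|K_{t+1}|$, we have $G\le(3|K_{t+1}|)^T$. So (3.14) gives $|K_{t+1}|>L$.

*Step 6: Conclusion.* The tail gains are $O(M)$, so $a$ is bounded by (3.14). By (3.6), the conditions (3.11) cannot hold forever. Therefore $\nu$ reaches $t-\frac12$ at a finite time $s_{t-1}$. At that time $b=-a/2$, $E\le\epsilon^2$ and $a>M^{1.04}$. Moreover

$$G_t\gtrsim a^3,\qquad m_{t+1}\lesssim M\lesssim a^{1/1.05}.$$

For large $M$ these give $G_t\ge a^{2.99}$ and $m_{t+1}\le a^{0.96}\le\epsilon|K_t|$. Thus Definition 3.7 holds for stage $t-1$ with size $a$. ∎

### 3.5 Proof of Theorem 3.1

Let $\nu_0=T-\frac92$. Take $K^0_\tau=a_\tau\,(1,\ \nu_0-\tau)$, so that $u_\tau=-a_\tau\ell_\tau(\nu_0)$, where

$$a_\tau=\frac{\nu_0-\tau}{\sum_{i\ge\tau}(\nu_0-i)_+^2}\quad(\tau\le T-5),\qquad (a_{T-4},a_{T-3},a_{T-2},a_{T-1})=(M,M^{0.9},M^{0.8},M^{0.7}).$$

The first $T-4$ gains have entries at most $2$. They form the classical minimum-energy law for reaching position zero at time $\nu_0$, and they generate $u^{\nu_0}$. After that $\ell_\tau(\nu_0)=0$, so the four large gains produce no control.

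Thus $C(K^0)=\Phi(\nu_0)\in[0.21/T,\,0.38/T]$ and $|K^0|\le1.2M$. Also $G_{T-4}\ge M^{3.4}$ and $m_{T-3}\lesssim M^{0.9}$, and the entry conditions for admissibility hold. So stage $T-5$ starts with size $M$.

Apply Propositions 3.9 and 3.10 for $t=T-5,\dots,\lceil3T/4\rceil+1$. This is $n$ stages. At the final time $\bar s$, one gain exceeds $M^{1.04^n}$. By (3.1) and Lemma 3.3,

$$C(K(\bar s))\ge\Phi\big(\tfrac{3T}4+\tfrac12\big)-O(1/M)\ge\frac{0.21}T>\tfrac12C(K^0).$$

Hence $S(K^0)>\bar s$. By (2.1), $\bar s\ge(M^{1.04^n}-2M)^2>M^{1.04^n}$.

The inequalities hold with room to spare. They survive the translation by $K^*$, which has norm $O(\sqrt T)$ in the ordinary sense. By continuous dependence of the flow on $[0,\bar s]$, they also hold in a neighborhood of $K^0$. ∎

*Proof of Corollary 3.2.* The Riccati policy does not depend on $W$, and $C(K)-C(K^*)$ is a polynomial in $(K,\omega)$. As $(\eta,\omega)\to0$, the interpolated iterates converge to the noise-free flow uniformly on $[0,M^{1.04^n}]$. On this compact interval, the gap of the flow exceeds half its initial value by a positive margin. ∎

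## 4 An Upper Bound Without Covariance Conditions

We return to the general problem of Section 2, with arbitrary dimensions and arbitrary $\Sigma_0,W\succeq0$. Let $P_t^*$ be the Riccati matrices, and put $H_t=R_t+B^\top P_{t+1}^*B$.

**Theorem 4.1 (Covariance-Free Convergence).** *Let $\Lambda\ge1$ be an upper bound, for all $t$, on*

$$\|B\|^2,\qquad \|B\|^2/\sigma_{\min}(R_t),\qquad \|H_t\|,\qquad \|A-BK_t^*\|^2,\qquad |K_t^0-K_t^*|^2 .$$

*Then, for all $s>0$ and all $t$,*

$$C(K(s))-C(K^*)\le\frac{(4\Lambda)^{3^T}}{s},\qquad |K_t(s)-K_t^*|^2\le(4\Lambda)^{3^T}.$$

*Proof.* Let $P_t^K$ be the cost-to-go matrix of $K$. Put

$$D_t=K_t-K_t^*,\qquad A_t=A-BK_t,\qquad Y_t=P_t^K-P_t^*,$$

$$e_t=\operatorname{Tr}(\Sigma_tD_t^\top H_tD_t),\qquad \bar e_t=\sum_{i\ge t}e_i .$$

The standard gradient and cost-difference formulas [7, Lemmas 3.5 and 3.7] need no nondegeneracy. They give

$$Y_t=D_t^\top H_tD_t+A_t^\top Y_{t+1}A_t\succeq0,\qquad C(K)-C(K^*)=\bar e_0,\qquad \nabla_tC=2(H_tD_t-B^\top Y_{t+1}A_t)\Sigma_t .$$

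Since $\Sigma_{i+1}\succeq A_i\Sigma_iA_i^\top$ for every $i$, we have $\operatorname{Tr}(Y_{t+1}A_t\Sigma_tA_t^\top)\le\bar e_{t+1}$. Also $B^\top Y_{t+1}B\preceq\Lambda\|Y_{t+1}\|H_t$. By the Cauchy–Schwarz inequality,

$$\tfrac d{ds}|D_t|^2=-4e_t+4\operatorname{Tr}(D_t^\top B^\top Y_{t+1}A_t\Sigma_t)\le-2e_t+2\Lambda\|Y_{t+1}\|\,\bar e_{t+1}.$$

Let $z_t=\max\{1,\ \sup_s\|Y_t\|,\ \int_0^\infty\bar e_t\}$, so that $z_T=1$. Integrating the last inequality gives

$$\sup_s|D_t|^2\le3\Lambda z_{t+1}^2,\qquad \int_0^\infty e_t\le\tfrac32\Lambda z_{t+1}^2 .$$

The recursion for $Y_t$ then gives $\|Y_t\|\le11\Lambda^2z_{t+1}^3$. Hence $4\Lambda z_t\le(4\Lambda z_{t+1})^3$, and so $4\Lambda z_t\le(4\Lambda)^{3^{T-t}}$. This bounds $|D_t|^2$. Since $\bar e_0$ decreases along the flow, $s\,\bar e_0(s)\le z_0$, which bounds the gap. ∎

For the example of Theorem 3.1 we may take $\Lambda=16M^2$. Its halving time is therefore $M^{2^{\Theta(T)}}$, where $\Theta$ hides only absolute factors.

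### 4.1 Discussion

**Remark 4.2 (Comparison with [7]).** The step size in [7] depends on the $2T$-th power of $\max_t\|A-BK_t\|$, and this norm is controlled along the iterates through $\underline\sigma_X$. Theorem 3.1 shows that without $\underline\sigma_X$ the norm itself can become doubly exponential. A finite horizon removes the stability constraint, but not the difficulty that large gains cause. The obstruction belongs to the Euclidean gradient. Policy iteration fixes one further gain at each step, working backward, and solves the same problem in $T$ steps.

**Remark 4.3 (Scope).** We have not matched the bases $1.04^{1/4}$ and $3$ in the two bounds. The lower bound covers the flow and sufficiently small steps, and does not address large or adaptive steps. It uses an initial policy with small cost but four large gains. We do not know whether the same behavior can occur from $K^0=0$ with data of polynomial size.

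## Appendix A. Proofs of Technical Results

### A.1 Proof of Lemma 2.1

Put $e=1/(8T)$, $\alpha=e^3$ and $\chi_t=8\alpha(T+1-t)$. For $x=(q,p)^\top$ write

$$\tilde q=q-p,\qquad l=p-eq,\qquad V_t(x)=(p-e\tilde q)^2+\chi_t\tilde q^2 .$$

Define

$$K^*x=\frac{\alpha l}{1-\alpha},\qquad A=A_0+BK^*,\qquad R_t=\frac{1-\alpha}2,$$

$$x^\top Q_Tx=\frac\alpha2V_T(x),\qquad x^\top Q_tx=\frac\alpha2\Big(V_t(x)-\chi_{t+1}q^2-\frac{l^2}{1-\alpha}\Big)\quad(t<T).$$

With $\tilde u=u+K^*x$, the next state is $x'=A_0x+B\tilde u$. Thus $V_{t+1}(x')=(l+\tilde u)^2+\chi_{t+1}q^2$, and expanding gives

$$x^\top Q_tx+R_tu^2+\tfrac\alpha2V_{t+1}(x')=\tfrac\alpha2V_t(x)+\tfrac12\tilde u^2 .$$

Summing over $t$ proves that $K^*$ is optimal and gives the formula for the gap.

Since $\chi_{t+1}\le e^2$,

$$V_t-\chi_{t+1}q^2-l^2=(2e-e^2-\chi_{t+1})p^2-2(e^2+\chi_{t+1})p\tilde q+8\alpha\tilde q^2\ge4\alpha(p^2+\tilde q^2).$$

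Here we used $4e^2|p\tilde q|\le ep^2+4e^3\tilde q^2$. Likewise $V_T\ge4\alpha(p^2+\tilde q^2)$. Finally, $l^2\le p^2+\tilde q^2$ and $|x|^2\le3(p^2+\tilde q^2)$, so $Q_t\succeq\alpha^2I/3$. The upper bounds are immediate. ∎

### A.2 Proof of Lemma 3.5

Use coordinates parallel and orthogonal to $p_\tau$. For $i\ge\tau$, the parallel coordinate has states and controls

$$x_i^\parallel=|v|\,(i-\nu,1)+O(\epsilon),\qquad z_i:=u_i^\parallel=O(\epsilon),$$

where $i-\nu\ge\frac14$. The orthogonal coordinate starts from $(\pm\Delta_\tau/|p_\tau|,0)$. Hence $J_\tau=\frac12|z|^2+Z_\tau$.

Both entries of $x_i^\parallel$ have size $\asymp1$, and $K_ix_i^\parallel=-z_i$. So for large $L$,

$$|K_i|\ge L\quad\Longrightarrow\quad|a_i|\asymp|1-b_i|\asymp|K_i| .$$

Let $\mathbf h_i$ be the scalar control sequence obtained by applying $u_i=1$ at the zero state and following the feedback afterwards. Put $\beta_i=-q_i^\parallel/p_{i+1}^\parallel$, so that $|\beta_i|\asymp1$. Since $(1,1)=\beta_i(1,0)+x_{i+1}^\parallel/p_{i+1}^\parallel$,

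$$\mathbf h_i=\big(1,\ \beta_i\mathbf w_{i+1}+z_{>i}/p_{i+1}^\parallel\big),\qquad \mathbf w_i=(0,\mathbf w_{i+1})-a_i\mathbf h_i. \tag{A.1}$$

Thus $|\mathbf h_i|\asymp1+|\mathbf w_{i+1}|$. None of the constants so far depends on $L$. We choose $L$ so large that $|K_i|\ge L$ implies

$$|\mathbf w_i|\asymp|K_i|\,(1+|\mathbf w_{i+1}|),\qquad |\mathbf w_i|\ge2|\mathbf w_{i+1}|,\qquad |a_i\beta_i|\ge2. \tag{A.2}$$

(1) By (A.1), $|\mathbf w_i|\lesssim G_i$ and $|\mathbf h_i|\lesssim G_{i+1}$ for all $i\ge\tau$. Applying (A.2) for $\tau\le i\le j$ gives $|\mathbf w_\tau|\gtrsim G_\tau$, because the later gains are at most $2L$. The comparisons between the $Z_i$ now follow from $\Delta_{i+1}=(1-b_i)\Delta_i$.

(2) The scalar state at time $i$ generated from $(1,0)$ at time $\tau$ has size $O(G_\tau/G_i)$. Therefore

$$|\nabla_iP_\tau|\lesssim|\mathbf w_\tau|\,|\mathbf h_i|\,G_\tau/G_i\lesssim P_\tau/(1+|K_i|).$$

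Splitting the gradient into its two coordinates gives

$$\nabla_iC=-g_i^\parallel x_i^\parallel+Z_\tau\nabla_i\log P_\tau. \tag{A.3}$$

Together with the last identity in (3.3), this yields

$$|g_i^\parallel|\le\Lambda_1\gamma+O\big(Z_\tau/(1+|K_i|)\big),\qquad |z_i|\le\Lambda_1m_{\tau+1}\gamma+O(Z_\tau), \tag{A.4}$$

with $\Lambda_1$ independent of $L$. Both claims follow, since $\lambda_\tau^\parallel=-\sum_{i\ge\tau}a_ig_i^\parallel$ and $Z_\tau\lesssim\epsilon^2$.

(3) By (A.1) and (A.2),

$$K_\tau\cdot\nabla_\tau P_\tau=2\big\langle\mathbf w_\tau,\ \mathbf w_\tau-(0,\mathbf w_{\tau+1})\big\rangle\in[P_\tau,3P_\tau].$$

By (A.3),

$$\tfrac d{ds}|K_\tau|^2=-2g_\tau^\parallel z_\tau-2Z_\tau\,K_\tau\cdot\nabla_\tau\log P_\tau .$$

If the $O(Z_\tau)$ terms in (A.4) are at most $\Lambda_1\gamma$, then $2|g_\tau^\parallel z_\tau|\le8\Lambda_1^2m_{\tau+1}\gamma^2$. Otherwise $|g_\tau^\parallel|\lesssim Z_\tau$, and $2|g_\tau^\parallel z_\tau|\le Z_\tau$ because $z_\tau=O(\epsilon)$. This proves (3) with $\Lambda_0=8\Lambda_1^2$. We also require $L\ge3\Lambda_0+1$.

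(4) Consider the scalar trajectory started from $(\tau-\nu_\tau^*,1)$ at time $\tau$, and mark its quantities with primes. By (3.2), it minimizes the cost among starting states $(q,1)$. Thus $|u'|^2=\pi_\tau$ and $\lambda_\tau'=0$.

Since $J_\tau\lesssim1$, $P_\tau\ge1$ and $|p_\tau|\asymp1$, formula (3.2) gives $|\nu_\tau^*|+\pi_\tau\lesssim1$. So the states $x_i'$ are $O(1)$. Differentiating the minimum gives $\nabla_i\pi_\tau=-2g_i'x_i'$. It therefore suffices to show that $g_i'=O(\sqrt{\pi_\tau})$.

We have $g_i'=\langle\mathbf h_i,u'_{\ge i}\rangle$ and $\lambda_i'=\langle\mathbf w_i,u'_{\ge i}\rangle$. For $i>j$ the claim follows from $|\mathbf h_i|\lesssim1$. For $i\le j$, (A.1) gives

$$g_i'=\beta_i\lambda_{i+1}'+O(\sqrt{\pi_\tau}),\qquad \lambda_i'=(1-a_i\beta_i)\lambda_{i+1}'+O(|a_i|\sqrt{\pi_\tau}).$$

By (A.2), $|\lambda_{i+1}'|\le|\lambda_i'|+O(\sqrt{\pi_\tau})$. Starting from $\lambda_\tau'=0$ proves the claim. ∎

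### A.3 Proof of Lemma 3.6

Call a tail index $\tau$ *live* at a given time if $|K_\tau|\ge L$ ever since $\bar s_\tau$, and *dead* otherwise. We regard the index $T$ as dead. Put $B_\tau=|K_\tau(\bar s_\tau)|\ge1/\epsilon$. We prove three statements by backward induction on $\tau$.

- **(a)** $|K_\tau|\ge B_\tau/2$ as long as $\tau+1$ is live.
- **(b)** Whenever $|K_\tau|\ge L$, the gains are ordered from $\tau$ and $m_{\tau+1}\le3|K_\tau|$.
- **(c)** $|K_\tau(s'')|\le\max\{|K_\tau(s')|,L\}+L/2$ for $\bar s_\tau\le s'\le s''$.

Assume these hold for all larger indices. By (a), those indices die in decreasing order. By (c), the dead ones have norm at most $2L$. So the gains are ordered from $\tau$ whenever $|K_\tau|\ge L$. Also by (c), after $\bar s_\tau$ we have

$$m_{\tau+1}\le\epsilon B_\tau+2L\le B_\tau/4 .$$

While $\tau+1$ is live, integrating Lemma 3.5(3) for the index $\tau+1$ gives $\int_{\bar s_\tau}Z_{\tau+1}\lesssim\epsilon^2B_\tau^2$. As long as also $|K_\tau|\ge B_\tau/2$, Lemma 3.5(1) gives $Z_\tau\lesssim Z_{\tau+1}$. Lemma 3.5(3) for the index $\tau$ then gives

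$$|K_\tau|^2\ge B_\tau^2-O(\epsilon^2B_\tau^2+B_\tau)>B_\tau^2/4 .$$

This proves (a).

If $\tau+1$ is live, then $m_{\tau+1}\le B_\tau/4\le|K_\tau|$. If it is dead, then $m_{\tau+1}\le1+2L\le3L$. This proves (b).

By (b) and Lemma 3.5(3), $\frac d{ds}|K_\tau|\le\frac32\Lambda_0\gamma^2$ whenever $|K_\tau|\ge L$. Since $\int\gamma^2\le1$ and $L\ge3\Lambda_0$, this proves (c).

Statements (b) and (c) give the first assertions of the lemma. For the last assertion, suppose $i>t$ and $|K_i|\ge L$. Then (b) and Lemma 3.5(1) and (3) give

$$\tfrac d{ds}|K_i|\ge-O(Z_{t+1}+\gamma^2).$$

Integrating over the times at which $|K_i|\ge L$ completes the proof. ∎
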